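# Catastrophes and *ex post* shadow prices in a commons—How the last fish can prevent a tragedy and why we should sometimes care (a lot)

Claude

*Autonomous unpublished manuscript*

**JEL classifications:** C73, Q22, Q54

**Keywords:** Catastrophic risk, Fisheries, Dynamic games, Shadow prices

## Abstract

A sole owner may ignore the infinite value of the last fish when a catastrophe is nearly total. This paper shows by example that the conclusion does not extend to two or more owners. Fishers visit a randomly growing stock at Poisson times, and a catastrophe leaves a fraction $\varepsilon$ of it. Two results hold on an explicit open set of parameters. First, if $\varepsilon=0$, fishing the stock out is an equilibrium, and it is the only subgame perfect equilibrium at every finite horizon. This remains true for small $\varepsilon$ if the *ex post* shadow price of the last fish is finite. Second, suppose that this price is infinite and $\varepsilon>0$. Then, in every Markov equilibrium with monotone escapement rules, nobody takes the stock below a level $b>0$ while the horizon is sufficiently distant. The level $b$ does not depend on $\varepsilon$. The parameter set is sharp up to its boundary.

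## 1. Introduction

The management of a resource before a catastrophe generally depends on what the resource is worth afterwards (Polasky et al., 2011). Nævdal (2016) examined the extreme case. He showed that the *ex post* shadow price $\mu(x)$ of a fish stock tends to infinity as $x\to0$ when the intrinsic growth rate exceeds the discount rate. Nævdal and Skonhoft (2018) extended this to more general benefits and to a class of age structured models. Nævdal also argued that the infinite price is harmless. If a fraction $\varepsilon$ of the stock survives, the price enters the *ex ante* optimality conditions only through $\varepsilon\mu(\varepsilon x)$. By his Proposition 3, this term vanishes with $\varepsilon$ when the *ex post* value of an empty lake is finite.

The present paper asks how far the second conclusion can be taken. We construct a shared fishery in which the survivors of the catastrophe are worth arbitrarily little, but their effect on harvesting is bounded away from zero. Under a total collapse, the first fisher to arrive empties the lake. With any $\varepsilon>0$ and an infinite *ex post* shadow price, every monotone Markov equilibrium protects a stock of fixed size, provided that enough time remains. We determine, up to boundary cases, the parameters for which this happens. We also show that the resulting change in payoffs can exceed any given factor.

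Common property resources under the risk of a regime shift have been analyzed by Fesselmeyer and Santugini (2013), Sakamoto (2014) and Diekert (2017). For diffusion models, Ekström and Lindensjö (2021) construct threshold equilibria, and Chlebicki and Lindensjö (2025) find such equilibria alongside immediate exhaustion. Cao and Werning (2016) study saving when control changes hands at Poisson times. Closest in spirit is Kremer and Morcom (2000), where a credible promise to protect a storable open access resource once it becomes rare eliminates an extinction equilibrium. Our example needs no such promise, and the change in payoffs tends to zero for every profile of strategies. To our knowledge, this discontinuity at total collapse is new.

The proof uses the contagion idea of Rubinstein (1989) and Carlsson and van Damme (1993), in the dynamic form due to Frankel and Pauzner (2000) and Burdzy et al. (2001). In that literature, an action spreads from a region where it is dominant. Here the infinite shadow price supplies the starting region, and the main task is to find out when restraint spreads from it.

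## 2. How infinite shadow prices arise in a shared fishery—why rivals also value the last fish

Without fishing, the stock follows

$$dX_u=G(X_u)\,du+\sigma X_u\,dB_u,\qquad \sigma>0, \tag{1}$$

where $B$ is a Brownian motion. We assume that $G\in C^2[0,\infty)$, $G''<0$ and $G(0)=G(K)=0$ for some $K>0$. Logistic growth is an example. Let $\mathcal L$ be the generator of Eq. (1), and put

$$r=G'(0),\qquad Y_u=e^{(r-\sigma^2/2)u+\sigma B_u},\qquad \psi(z)=rz+\tfrac12\sigma^2z(z-1).$$

Then $EY_u^z=e^{\psi(z)u}$, and $\mathcal Lx^z\le\psi(z)x^z$ for $z>0$.

Write $X^x$ for the solution that starts at $x$. The ratio $X^x/Y$ solves an ordinary differential equation path by path, which gives

$$J_u^x:=\frac{\partial X^x_u}{\partial x}=Y_u\exp\int_0^u\big(G'(X^x_\nu)-r\big)\,d\nu .$$

Hence $X_u^x$ is increasing and, for $u>0$, strictly concave in $x$. Moreover $EX_u^x\le x+u\max G$, and

$$xJ_u^x\le X_u^x\le xY_u,\qquad J_u^x\uparrow Y_u\ \text{ and }\ X_u^x/x\uparrow Y_u\ \text{ as }x\downarrow0. \tag{2}$$

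There are $n$ fishers. Each makes trips at the times of her own independent Poisson process with rate $\kappa>0$. On a trip she observes the stock $x$, chooses an escapement $s\in[0,x]$ and earns $x-s$. The discount rate is $\rho>0$. The horizon is $T\le\infty$, and $t$ always denotes the *time remaining*. If $T=\infty$, then $t=\infty$ throughout.

A catastrophe arrives independently with hazard rate $\lambda$. It reduces the stock from $x$ to $\varepsilon x$, where $0\le\varepsilon\le1$, and gives fisher $i$ the continuation payoff $V_i(t,\varepsilon x)$. We assume that $V_i$ is measurable and nondecreasing in the stock. We also assume $0\le V_i(t,z)\le\bar V(z)$, where $\bar V$ is continuous, concave and nondecreasing, with $\bar V(0)=0$.

Put $\delta=\rho+\lambda$ and $k=\delta+n\kappa$. Given measurable escapement rules $s_i(t,x)$, let $W_i(t,x)$ be the *ex ante* payoff between trips. Conditioning on the first event gives

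$$W_i(t,x)=E\int_0^te^{-ku}g_i(t-u,X_u^x)\,du, \tag{3}$$

$$g_i(t,x)=\lambda V_i(t,\varepsilon x)+\kappa\big(x-s_i(t,x)\big)+\kappa\sum_{j=1}^nW_i\big(t,s_j(t,x)\big). \tag{4}$$

Payoffs are easily bounded. Choose $\zeta\in(0,1)$ with $\psi(\zeta)<\rho$. For large $C$, the function $U(x)=x+Cx^\zeta$ satisfies $U'\ge1$ and $\mathcal LU\le\rho U$. By Itô's formula, it bounds the expected discounted total catch. The contribution of the survivors to any fisher's payoff is at most

$$N_\varepsilon(x)=\lambda E\int_0^\infty e^{-\delta u}\,\bar V(\varepsilon X_u^x)\,du, \tag{5}$$

which tends to zero with $\varepsilon$. This bound holds for all strategies and horizons. In particular, a sole owner who treats the collapse as total loses at most $N_\varepsilon(x)$.

A **Markov equilibrium** is a profile of rules $s_i(t,x)$, nondecreasing in $x$, that are best replies from every state. Since payoffs grow at most linearly, the one-shot deviation principle applies. The best reply condition therefore says that $s_i(t,x)$ maximizes $W_i(t,s)-s$ over $[0,x]$.

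The rules may be asymmetric and discontinuous. Monotonicity only restricts how ties are broken. Indeed, if $s_i(t,x')<s_i(t,x)$ for some $x'>x$, both escapements are feasible at both stocks, so the fisher is indifferent between them.

**Lemma 1.** Let $n\ge1$, $\lambda\ge0$ and $T\le\infty$. Suppose that all $V_i$ equal one continuous function that is concave in the stock. Then there is a Markov equilibrium of the form $s_i(t,x)=\min\{x,y(t)\}$. Its common payoff is continuous, and concave in the stock.

The proof is in Appendix A. Other equilibria need not have differentiable payoffs. We therefore measure shadow prices by the lower right derivative in the stock,

$$Df(x)=\liminf_{\Delta\downarrow0}\frac{f(x+\Delta)-f(x)}{\Delta},\qquad q_i=DW_i .$$

Recall that a nondecreasing $f$ satisfies $f(x')-f(x)\ge\int_x^{x'}Df$.

**Lemma 2.** Every Markov equilibrium has the following properties.

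(a) $W_i$ and $g_i$ are nondecreasing in $x$, and $Dg_i\ge\kappa$. If $\varepsilon>0$, then also $Dg_i(t,x)\ge\lambda\varepsilon\,(DV_i)(t,\varepsilon x)$.

(b) For $x>0$,

$$q_i(t,x)\ge E\int_0^te^{-ku}J_u^x\,Dg_i(t-u,X_u^x)\,du. \tag{6}$$

(c) Let $L<\infty$ and $0<A<\int_0^Le^{(r-k)u}du$. There is a $c\in(0,1)$, depending only on $G,\sigma,k,L$ and $A$, with the following property. If $y\le1$ and $Dg_i(t,\cdot)\ge m$ on $(0,y)$ for all $t\ge t_0$, then $q_i(t,\cdot)\ge Am$ on $(0,cy)$ for all $t\ge t_0+L$.

**Proof.** Starting from a larger stock, fisher $i$ can leave the escapements that she would have left from a smaller one. This is feasible because growth and her rivals' rules are monotone, and it pays at least as much. Thus $W_i$ is nondecreasing. Now write Eq. (4) as

$$g_i(t,x)=\lambda V_i(t,\varepsilon x)+\kappa x+\kappa\max_{s\le x}\big(W_i(t,s)-s\big)+\kappa\sum_{j\ne i}W_i\big(t,s_j(t,x)\big). \tag{7}$$

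Every term is nondecreasing in $x$, which proves (a). Fatou's lemma, applied to difference quotients in Eq. (3), proves (b).

For (c), let $x<cy$. By Eq. (2), $J^x_u\ge J^c_u$, and $X^x_u<y$ whenever $cY_u\le1$. Hence

$$q_i(t,x)\ge m\,E\int_0^Le^{-ku}J_u^c\,\mathbf 1\{cY_u\le1\}\,du .$$

The expectation increases to $\int_0^Le^{(r-k)u}du$ as $c\downarrow0$. □

We call the *ex post* shadow price of the last fish **finite** if $V_i(t,z)\le Mz$ for some $M$ and all $i,t,z$. We call it **infinite** if, for every $M$, there are $t_M<\infty$ and $z_M>0$ such that

$$DV_i(t,z)\ge M\qquad\text{for all }i,\ t\ge t_M,\ 0<z<z_M .$$

For a concave value $V(z)$ with derivative $\mu$, these cases are $\mu(0+)<\infty$ and $\mu(0+)=\infty$. The second case arises endogenously, whether or not competition continues after the catastrophe.

**Proposition 1.** Assume one of the following.

(i) After the catastrophe, a planner controls all trips and divides the catch equally, and $\rho<r$.

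(ii) After the catastrophe, the fishers play any Markov equilibrium of the game with $\lambda=0$, and $\rho+(n-1)\kappa<r$.

Then the *ex post* shadow price is infinite. For $M\ge2$ one may take $t_M=C_0\log M$ and $z_M=M^{-C_0}$, where $C_0$ does not depend on the horizon or the equilibrium.

**Proof.** In both cases we may take $\bar V=U$. Consider the game in (ii). There $k=\rho+n\kappa<r+\kappa$, so we can choose $L$ and $A$ in Lemma 2(c) with $\kappa A>1$.

Suppose that $q_i(t,\cdot)\ge m$ on $(0,y)$. If $m>1$, the two middle terms of Eq. (7) add up to $\kappa W_i$ on that interval. Thus $Dg_i\ge\kappa\max\{1,m\}$ there, whatever the value of $m$. Starting from $m=0$ and $y=1$, induction gives

$$q_i(t,\cdot)\ge(\kappa A)^j\ \text{ on }(0,c^j)\qquad\text{for }t\ge jL,\ j\ge1.$$

This proves (ii). The planner's problem is the same game with one fisher whose trip rate is $n\kappa$. Dividing its value by $n$ only changes $C_0$, so (i) follows. □

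Condition (ii) is Nævdal's growth condition, with the trips of one's rivals counted as additional discounting. Lemma 1, applied first after and then before the catastrophe, shows that the complete game has an equilibrium in both cases.

## 3. The effect of *ex post* shadow prices on *ex ante* competition—why we should sometimes care (a lot)

From now on $n\ge2$ and $\lambda>0$. We begin with the tragedy.

**Proposition 2.** Assume $\delta+(n-1)\kappa>r$. Suppose either that $\varepsilon=0$, or that $V_i(t,z)\le Mz$ for all $i$, $t\le T$ and $z$, where

$$\lambda\varepsilon M<\delta+(n-1)\kappa-r. \tag{8}$$

Then $s_i\equiv0$ is a Markov equilibrium. If $T<\infty$, it is the only subgame perfect equilibrium of the *ex ante* game.

**Proof.** Put $\ell=\kappa+\lambda\varepsilon M$, with $\ell=\kappa$ if $\varepsilon=0$, and put $a=\ell/(k-r)<1$. If every later trip empties the lake, an escapement $s$ is worth at most

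$$\ell\,E\int_0^\infty e^{-ku}X_u^s\,du\le as .$$

Taking everything is then strictly best.

Now let $T<\infty$. Choose $\Delta>0$ with $e^{r\Delta}(a+\ell\Delta)<1$. Suppose that everything is taken, after every history, whenever $t\le t_0$. If $t_0<t\le t_0+\Delta$, an escapement $s$ yields at most $\ell\Delta e^{r\Delta}s$ during the next $t-t_0$ units of time, whatever the strategies. It yields at most $ae^{r\Delta}s$ thereafter. Taking everything is again strictly best. Induction from $t_0=0$ completes the proof. □

Thus a finite *ex post* shadow price has no effect at all on this equilibrium once $\varepsilon$ is small. To describe the effect of an infinite price, let $\theta$ and $\beta$ be the larger roots of $\psi(\theta)=\delta$ and $\psi(\beta)=k$. The relevant parameters are those that satisfy

$$\delta+(n-1)\kappa>r\qquad\text{and}\qquad\theta+(n-1)\beta<n. \tag{9}$$

These inequalities imply $0<\theta<1<\beta$. To see that they are compatible, suppose that $\delta_0=r-(n-1)\kappa\ge0$. At $\delta=\delta_0$, strict convexity gives

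$$\psi\Big(\frac{\theta+(n-1)\beta}{n}\Big)<\frac{\psi(\theta)+(n-1)\psi(\beta)}{n}=r. \tag{10}$$

Since $\psi\ge r$ on $[1,\infty)$, the second inequality in Eq. (9) holds at $\delta_0$. Both roots increase continuously with $\delta$, so Eq. (9) holds on a nonempty interval $(\delta_0,\delta_1)$. In particular, *every* fishery covered by Proposition 1(ii) satisfies Eq. (9) for an interval of hazard rates.

For two fishers and $\kappa<r$, Eq. (9) becomes

$$0<\rho+\lambda+\kappa-r<\frac{2\sigma^2\kappa^2}{(2r+\sigma^2)^2}.$$

With Nævdal's values $r=1$ and $\rho=0.05$, and with $\sigma=1$ and $\kappa=0.9$, this is $0.05<\lambda<0.23$.

The following is the main result.

**Proposition 3.** Assume Eq. (9). There is a $b>0$, depending only on $G,\sigma,\delta,\kappa$ and $n$, with the following property. If the *ex post* shadow price is infinite, then for every $\varepsilon>0$ there is a $t_\varepsilon<\infty$ such that, for every horizon $T\le\infty$ and every Markov equilibrium,

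$$s_i(t,x)\ge\min\{x,b\}\quad\text{and}\quad W_i(t,x)\ge\min\{x,b\}\qquad\text{for all }i,\ x\text{ and }t\ge t_\varepsilon. \tag{11}$$

For the *ex post* payoffs of Proposition 1, $t_\varepsilon=O(\log(1/\varepsilon))$ as $\varepsilon\to0$.

**Proof.** Fix an equilibrium. Let $P(t_0,y)$ be the statement that $q_i(t,x)>1$ for all $i$, all $t\ge t_0$ and all $x\in(0,y)$. It implies that $W_i(t,s)-s$ is strictly increasing on $[0,y]$. Hence both $s_i(t,x)$ and $W_i(t,x)$ are at least $\min\{x,y\}$ for $t\ge t_0$. It therefore suffices to prove $P(t_\varepsilon,b)$.

*Step 1: nobody fishes a very small stock.* Fix $A$ and $c$ as in Lemma 2(c), with $L=1$. Put $M=\max\{2,\,2/(A\lambda\varepsilon)\}$. By Lemma 2(a), $Dg_i\ge\lambda\varepsilon M$ on $(0,z_M)$ for $t\ge t_M$. Lemma 2(c) then gives

$$P\big(t_M+1,\ c\min\{1,z_M\}\big). \tag{12}$$

This is the only step that uses the infinite price.

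*Step 2: restraint below $y$ gives a lower bound on shadow prices above $y$.* Assume $P(t_0,y)$. For $t\ge t_0$ nobody fishes on $(0,y)$, so Eq. (4) gives $Dg_i\ge n\kappa q_i$ there. Elsewhere $Dg_i\ge\kappa$.

Let $\tau_1<\tau_2<\cdots$ be the arrival times of an independent Poisson process with rate $n\kappa$. For $t\ge t_0$, Eq. (6) implies

$$q_i(t,x)\ge E\Big[e^{-\delta\tau_1}J^x_{\tau_1}\Big(q_i(t-\tau_1,X^x_{\tau_1})\mathbf 1\{X^x_{\tau_1}<y\}+\tfrac1n\mathbf 1\{X^x_{\tau_1}\ge y\}\Big);\ \tau_1<t-t_0\Big].$$

Substitute this inequality into itself repeatedly, using the Markov property and the chain rule for $J$, and drop the nonnegative remainder. For any $L>0$ and $t\ge t_0+L$, the result is

$$q_i(t,x)\ge H(x,y,L):=\tfrac1nE\big[e^{-\delta\tau}J^x_\tau;\ \tau<L\big], \tag{13}$$

where $\tau$ is the first arrival at which $X^x\ge y$. In words, an extra fish multiplies until a trip finds the stock above $y$, and that trip is one's own with probability $1/n$. The function $H$ involves neither $\varepsilon$ nor $V_i$.

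*Step 3: the bound in the linearized model.* Let $-\gamma$ be the negative root of $\psi=k$. The $k$-resolvent density of the Brownian motion with drift $\log Y$ is (Borodin and Salminen, 2002)

$$\frac{2}{\sigma^2(\beta+\gamma)}\Big(e^{\gamma z}\mathbf 1\{z<0\}+e^{-\beta z}\mathbf 1\{z\ge0\}\Big).$$

Also $n\kappa=k-\psi(\theta)=\frac12\sigma^2(\beta-\theta)(\theta+\gamma)$. Whenever $\beta>1$, integration therefore gives

$$n\kappa E\int_0^\infty e^{-ku}Y_u^\theta\mathbf 1\{Y_u<1\}\,du=\omega,\qquad \kappa E\int_0^\infty e^{-ku}Y_u\mathbf 1\{Y_u\ge1\}\,du=(1-\omega)Q, \tag{14}$$

where

$$\omega=\frac{\beta-\theta}{\beta+\gamma}\in(0,1),\qquad Q=\frac{\beta-\theta}{n(\beta-1)} .$$

The second inequality in Eq. (9) says exactly that $Q>1$.

Let $\tau(z)$ be the first arrival at which $zY\ge1$, and put

$$h(z)=\tfrac1nE\big[e^{-\delta\tau(z)}Y_{\tau(z)};\ \tau(z)<\infty\big].$$

If $z<1$, the process $zY$ must reach $1$ before $\tau(z)$. Call the hitting time $S$. Stopping the martingale $e^{-\delta u}(zY_u)^\theta$, which is bounded up to $S$, gives $Ee^{-\delta S}=z^\theta$. Since $Y_S=1/z$, the strong Markov property gives $h(z)=z^{\theta-1}h(1)$.

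Conditioning on the first arrival and using Eq. (14), we find

$$h(1)=\omega h(1)+(1-\omega)Q .$$

Thus $h(1)$ equals $Q$ or $\infty$. In either case $h(1)>1$.

*Step 4: restraint spreads.* Take any sequence along which $y\to0$, $x/y\to1$ and $L\to\infty$. By Eq. (2), $X_u^x/y\to Y_u$ and $J_u^x\to Y_u$. Almost surely $Y\ne1$ at every arrival. On the event $\{\tau(1)<\infty\}$, the time $\tau$ in Eq. (13) therefore eventually equals $\tau(1)$. Fatou's lemma gives $\liminf H\ge h(1)>1$.

Since the sequence was arbitrary, there are $b>0$, $v>1$ and $L<\infty$ such that

$$H(x,y,L)>1\qquad\text{whenever }0<y\le b\text{ and }y\le x\le vy. \tag{15}$$

These constants depend only on $G,\sigma,\delta,\kappa$ and $n$. By Eqs. (13) and (15),

$$P(t_0,y)\ \Longrightarrow\ P(t_0+L,\,vy)\qquad\text{for }y\le b .$$

Starting from Eq. (12), we reach $b$ in finitely many steps. In the cases of Proposition 1, both $t_M$ and $\log(1/z_M)$ are $O(\log(1/\varepsilon))$. So are the number of steps and $t_\varepsilon$. □

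Propositions 2 and 3 give the lower bound announced in the introduction. Let $T=\infty$ and $x=b$. Under a total collapse, the extinction equilibrium pays each fisher at most $\kappa b/(k-r)<b$. For every $\varepsilon>0$, every Markov equilibrium pays at least $b$. The gap does not shrink with $\varepsilon$, although the direct contribution $N_\varepsilon(b)$ of the survivors does.

The cause is the infinite price itself. Assume Eq. (9), let $T=\infty$, and let the *ex post* value be a common concave function $V$. Then extinction is an equilibrium for all small $\varepsilon>0$ if $\mu(0+)<\infty$, and for no $\varepsilon>0$ if $\mu(0+)=\infty$. Yet Nævdal's term vanishes in both cases, because $\varepsilon\mu(\varepsilon x)\le V(\varepsilon x)/x$.

The logarithmic horizon in Proposition 3 is of the right order. The payoffs of Proposition 1 satisfy $V_i(t,z)\le e^{rT}z$, since $G(z)\le rz$. By Eq. (8), extinction remains the only equilibrium as long as $T\le r^{-1}\log(1/\varepsilon)-C_1$, for a constant $C_1$.

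The jump in payoffs can also be arbitrarily large.

**Corollary 1.** Let $r>\sigma^2/2$, $\kappa=r/(n-1)$ and $T=\infty$, and let a planner manage the lake after the catastrophe. There are $b,d>0$ such that, for all sufficiently small $\delta=\rho+\lambda$ and every $\varepsilon>0$, every Markov equilibrium satisfies

$$W_i(b)\ge db/\delta .$$

At $\varepsilon=0$, the extinction equilibrium pays less than $b$.

**Proof.** Here $\delta_0=0$, so Eq. (9) and Proposition 1(i) apply for small $\delta$. Choose $b,v,L$ satisfying Eq. (15) for one such $\delta$. They also work for every smaller $\delta$, because $H$ is decreasing in $\delta$. Reduce $b$ so that $d=G(b)/b-\sigma^2/2>0$.

From $x<b$, nobody fishes before the time $S$ at which the stock reaches $b$. Until then $\log X$ has drift at least $d$, so $ES\le d^{-1}\log(b/x)$. Also $W_i(x)\ge W_i(b)Ee^{-\delta S}$. Since $q_i>1$ on $(0,b)$,

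$$b-x\le W_i(b)-W_i(x)\le W_i(b)\,\frac{\delta}{d}\log\frac bx .$$

Divide by $b-x$ and let $x\uparrow b$. The last claim follows from the proof of Proposition 2. □

Finally, neither inequality in Eq. (9) can be relaxed, except possibly to allow equality.

**Proposition 4.**

(a) Suppose that $\delta+(n-1)\kappa<r$. Then there are $b>0$ and $L<\infty$ such that every Markov equilibrium has $s_i(t,x)\ge\min\{x,b\}$ for $t\ge L$, even when $\varepsilon=0$.

(b) Suppose that $\theta+(n-1)\beta>n$, and that the *ex post* payoffs are as in Lemma 1, with a finite or an infinite shadow price. For every $y>0$ there is an $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all $T\le\infty$, some Markov equilibrium has $s_i\le y$ everywhere.

**Proof.** In (a) we have $k<r+\kappa$. Apply Lemma 2(c) with $m=\kappa$, $y=1$ and $\kappa A>1$. This gives $P(L,c)$. Part (b) is proved in Appendix B. □

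In case (a) there is no tragedy to prevent. In case (b) some equilibrium approaches the tragedy as the collapse becomes total. The interval between the two cases comes from the strict inequality in Eq. (10). That inequality becomes an equality if there is only one fisher, or if growth is deterministic.

## 4. Summary and conclusion

The irrelevance of *ex post* shadow prices under a nearly total collapse cannot be extended from optimal control to games in general. In our example, an infinite price stops fishing at extremely small stocks. This makes it worthwhile to spare slightly larger stocks. Under Eq. (9), the argument repeats until it reaches a level that is independent of the severity of the catastrophe. A finite price cannot start the process when the collapse is nearly total. Setting the surviving stock to zero may thus change a model's prediction from conservation to extinction.

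The example relies on random growth and intermittent access to the stock. Proposition 3 concerns Markov equilibria with monotone rules and makes no claim about history dependent ones. We also do not claim that extinction is the only equilibrium when $\varepsilon=0$ and the horizon is infinite.

## Appendix A. Proof of Lemma 1

Write $Rf(x)=E\int_0^\infty e^{-ku}f(X_u^x)\,du$. The resolvent identity gives

$$R\big(\lambda\bar V(\varepsilon\,\cdot)+n\kappa N_\varepsilon\big)=N_\varepsilon. \tag{A.1}$$

Put $\bar w=U+N_\varepsilon$ and $\bar g=\lambda\bar V(\varepsilon\,\cdot)+n\kappa\bar w$. Both are continuous, concave and nondecreasing, and both vanish at zero. Since $\mathcal LU\le\rho U$, we have $n\kappa RU\le U$. Hence $R\bar g\le\bar w$.

Define

$$w_0(t,x)=\kappa E\int_0^te^{-ku}X_u^x\,du .$$

This function is strictly concave in $x$ for $t>0$. Let $\mathcal C$ be the set of continuous functions $w$ on $[0,T]\times[0,\infty)$ such that $0\le w\le\bar w$ and $w-w_0$ is concave and nondecreasing in $x$. If $T=\infty$, use functions of $x$ alone. The set $\mathcal C$ contains $w_0$. It is convex, and closed under locally uniform convergence.

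For $w\in\mathcal C$ and $t>0$, the maximizer of $w(t,s)-s$ over $[0,x]$ is unique. It has the form $s_w(t,x)=\min\{x,y_w(t)\}$, with $y_w(t)\in[0,\infty]$. By the maximum theorem it is continuous in $(w,t,x)$. Put

$$g_w(t,x)=\lambda V(t,\varepsilon x)+\kappa x+\kappa\big[n\,w(t,s_w)-s_w\big],\qquad \Gamma w(t,x)=E\int_0^te^{-ku}g_w(t-u,X_u^x)\,du .$$

The function $nw(t,s)-s$ is concave and nondecreasing for $s\le y_w(t)$. The bracket is therefore concave and nondecreasing in $x$, and so is $\Gamma w-w_0$. Since $\bar w$ has slope at least one, $0\le g_w\le\bar g$. Thus $0\le\Gamma w\le\bar w$.

Concavity also gives $|g_w(t,x)-g_w(t,x')|\le\bar g(|x-x'|)$. For finite $t$ we may write

$$\Gamma w(t,x)=\int_0^te^{-k(t-\nu)}Eg_w(\nu,X^x_{t-\nu})\,d\nu .$$

The map $(u,x)\mapsto X_u^x$ is continuous in $L^1$, so the functions $\Gamma w$ are locally equicontinuous. For $T=\infty$ the same follows from concavity and $\Gamma w\le\bar w$. By the Arzelà–Ascoli theorem, $\Gamma$ maps $\mathcal C$ into a compact subset of $\mathcal C$. It is continuous by dominated convergence and equicontinuity. The Schauder–Tychonoff theorem now gives a fixed point $w$.

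Both $w$ and the payoff from the profile $s_w$ solve the linear equations (3) and (4). Iterating these equations $j$ times bounds the difference by $(n\kappa R)^j\bar w$. This tends to zero, because $n\kappa<k$, $\bar w$ grows at most linearly, and $EX_u^x\le x+u\max G$. Hence $w$ is the payoff from $s_w$, and $s_w$ is a Markov equilibrium. □

## Appendix B. Proof of Proposition 4(b)

The hypothesis implies $\beta>1$, so $k>r$. It also implies $Q<1$. Choose $\alpha$ with $\max\{Q,1/n\}<\alpha<1$, and put $\vartheta=\min\{\theta,1\}$. It suffices to consider small $y$. Define

$$p(x)=\alpha y(x/y)^\vartheta,\qquad f(x)=n\kappa\,p(x)\mathbf 1\{x<y\}+\kappa x\mathbf 1\{x\ge y\}.$$

Note that $f(x)\ge\kappa x$. We first show that, for small $y$,

$$Rf\le p\quad\text{on }(0,y]. \tag{B.1}$$

If $\theta\ge1$, then $\delta\ge r$ and $f(x)\le n\kappa\alpha x$. Hence $Rf(x)\le n\kappa\alpha x/(k-r)\le p(x)$.

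If $\theta<1$, we have $f(X_u^y)/y\le\kappa(n+Y_u)$. Dominated convergence and Eq. (14) give

$$\lim_{y\to0}\frac{Rf(y)}{y}=\omega\alpha+(1-\omega)Q<\alpha .$$

So Eq. (B.1) holds at $x=y$ when $y$ is small. On $(0,y)$ we have $(k-\mathcal L)p\ge n\kappa p=f$. Dynkin's formula, stopped when $X$ reaches $y$, extends the inequality to that interval.

Fix such a $y$. Choose $\varepsilon_0$ with $\alpha+N_{\varepsilon_0}(y)/y<1$, and let $\varepsilon\le\varepsilon_0$. Let $\mathcal C'$ consist of those $w\in\mathcal C$ for which

$$x\,Dw(t,x)\le p(x)+N_\varepsilon(x)\qquad\text{for all }t\text{ and }0<x\le y. \tag{B.2}$$

This set is convex. It is closed, because the right derivative of a concave function is the supremum of its forward difference quotients. It contains $w_0$, because $xDw_0\le Rf\le p$ on $(0,y]$.

Let $w\in\mathcal C'$. Then $Dw(t,y)<1$, so $y_w(t)\le y$. Apart from the *ex post* term, the slope of $g_w$ is $n\kappa Dw$ below $y_w(t)$ and $\kappa$ from there on. Concavity of $V$ and Eq. (B.2) therefore give

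$$x\,Dg_w(t,x)\le\lambda\bar V(\varepsilon x)+n\kappa N_\varepsilon(x)+f(x)\qquad\text{for all }x>0 .$$

We may differentiate $\Gamma w$ from the right under the expectation, by monotone convergence. Using $xJ_u^x\le X_u^x$ and Eqs. (A.1) and (B.1), we obtain

$$x\,D\Gamma w(t,x)\le N_\varepsilon(x)+Rf(x)\le N_\varepsilon(x)+p(x)\qquad\text{for }0<x\le y .$$

Thus $\Gamma$ maps $\mathcal C'$ into itself. The argument of Appendix A gives an equilibrium with payoff in $\mathcal C'$, and its escapement never exceeds $y$. □
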